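\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\WW}{\mathcal{W}^*}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sb}{\overline{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{^{\sf T}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\allowdisplaybreaks

\begin{document}
\title{A Short Convergence Proof for Differentially Private
Decentralized Optimization with DP-RECAL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DP-RECAL is a decentralized primal--dual algorithm of Wang, Guo, Yang and Shi
in which one agent works at a time and messages carry Gaussian noise. Their
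main theorem states that it converges almost surely on general convex problems
with local stepsizes $\alpha_i\in(0,2/(L_i+1))$. We give a short,
self-contained proof for the recursion that they analyze, their concise
formulation of DP-RECAL, with the same objectives, stepsizes, sampling property
and noise. The proof uses one completed square, one supermartingale and
finitely many reference points. It also yields a linear rate under local metric
subregularity, for every geometric decay of the noise. The original paper
identifies this recursion with the algorithm run along a random walk. We show
that the identification fails: the random-walk algorithm can diverge even when
all losses vanish, so the theorem cannot be extended to it.
\end{abstract}

\section{Introduction}
In decentralized optimization, agents minimize a sum of private losses by
exchanging messages, and every message may reveal something about the data of
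its sender. Wang, Guo, Yang and Shi \cite{WGYS} designed DP-RECAL to reduce the
number of such disclosures. A single noisy baton travels through the network,
and only its holder computes. Their main result is almost sure convergence to a
saddle point \cite[Theorem 2]{WGYS}, followed by a linear rate under metric
subregularity \cite[Theorem 3]{WGYS}.

The proof in \cite{WGYS} has three stages. A variational inequality is
rearranged through a family of block matrices. An auxiliary noise-free sequence
is used to bound the iterates, and this bound is fed back to control the noise.
Finally, the stochastic quasi-Fej\'er theorem of Combettes and Pesquet
\cite[Proposition 2.3]{CP} is invoked.

The closest earlier work is TriPD, due to Latafat, Freris and Patrinos
\cite{LFP}, whose block-coordinate version contains the noise-free recursion as
a special case. The shortest route to the theorem that we know of combines
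their Fej\'er inequality \cite[Lemma II.4, Theorem II.5]{LFP} with the
treatment of errors in \cite[Theorem 2.5]{CP}. It needs an asymmetric operator
splitting, a Schur complement, two applications of the Robbins--Siegmund
theorem \cite{RS} (one for boundedness and one for the residual), and a
separability argument to merge uncountably many null sets.

In this paper, these tools are replaced by three direct steps.
\begin{itemize}
\item The Fej\'er inequality is obtained from the identity
$\|b\|^2-2\langle a,b\rangle=\|b-a\|^2-\|a\|^2$, and the stepsize condition
becomes a scalar comparison.
\item We work with the distance instead of its square, keeping the decrease
inside the square root. The noise is then additive and needs no prior bound on
the iterates. One supermartingale gives boundedness, convergence of the
distance and a vanishing residual together.
\item The limit is identified by its distances to finitely many saddle points.
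\end{itemize}
The convergence proof quotes only basic convex analysis and Doob's convergence
theorem.

Several ingredients are borrowed. Lemma \ref{lem:fejer} is a form of the
inequality in \cite{LFP}. Weighting blocks by inverse probabilities is due to
\cite{IBCH}, and is also used in \cite{CP,LFP,WGYS}. The unsquared distance
appears in \cite{CP} as a preliminary step to get boundedness, and compensating
an almost supermartingale is the idea behind \cite{RS}. The last step is
classical trilateration. The passage from subregularity to an error bound
follows \cite{LFP,WGYS}.

One point about scope must be made at the outset. The paper \cite{WGYS}
describes DP-RECAL in two ways, as a relay along a random walk and as a
randomized block-coordinate recursion, and treats them as the same process. Its
convergence analysis concerns the second, and so do our theorems. For the
first, the convergence statement is false (Proposition \ref{prop:div}). We do
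not discuss the privacy guarantees of \cite{WGYS}.

\emph{Organization:} Section \ref{sec:prob} states the problem. Section
\ref{sec:alg} recalls and compares the two descriptions of DP-RECAL. Section
\ref{sec:conv} contains the complete proofs of convergence and of the linear
rate, and Section \ref{sec:end} concludes. The counterexample, on which nothing
else depends, is proved in the Appendix.

\emph{Notations:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.
For $A\succ0$, $\|v\|_A^2=\langle v,Av\rangle$, and $\dist_A$ is the distance
in this norm. For a proper closed convex function $r$, the map $\prox_r$ is
nonexpansive, and $p=\prox_r(v)$ means $v-p\in\partial r(p)$.

\section{Problem formulation}\label{sec:prob}
\subsection{Optimization model}
The $n\ge2$ agents of a connected undirected graph seek to solve
\begin{equation}\label{eq:prob}
\min_{x\in\RR^q}\ \sum_{i=1}^n f_i(x)+nr(x).
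\end{equation}
The following assumption collects the standing hypotheses of \cite{WGYS},
including the tacit one that a solution exists.
\begin{ass}\label{ass:f}
Each $f_i:\RR^q\to\RR$ is convex with $L_i$-Lipschitz gradient, $L_i>0$. The
function $r$ is proper, closed and convex, and \eqref{eq:prob} has a solution.
\end{ass}
We use smoothness through the standard cocoercivity inequality
\cite[Theorem 2.1.5]{Nes}:
\begin{equation}\label{eq:coco}
\langle\nabla f_i(v)-\nabla f_i(v'),v-v'\rangle
\ge\tfrac1{L_i}\|\nabla f_i(v)-\nabla f_i(v')\|^2 .
\end{equation}

\subsection{Saddle points}
Agent $i$ stores a copy $y_i$ of $x$ and a multiplier $\lambda_i$. Write
$w=(\lambda,x,y)$, $f(y)=\sum_if_i(y_i)$ and $Ux=(x,\dots,x)$. The Lagrangian
$\LL=nr(x)+f(y)+\langle\lambda,Ux-y\rangle$ has the saddle subdifferential
\[
\partial\LL(w)=\big(y-Ux,\ U\tr\lambda+n\partial r(x),\
\nabla f(y)-\lambda\big).
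\]
Its zero set $\WW$ consists of the points with
\begin{equation}\label{eq:kkt}
y=Ux,\quad -U\tr\lambda\in n\partial r(x),\quad\lambda=\nabla f(y).
\end{equation}
Eliminating $y$ and $\lambda$ gives the optimality condition of
\eqref{eq:prob}. Hence $\WW\ne\emptyset$, and the $x$-component of each of its
points solves \eqref{eq:prob}.

\section{DP-RECAL}\label{sec:alg}
In this section, we recall both descriptions of the algorithm. Throughout,
$\beta=\frac1{2(n+1)}$, $\Gamma=\diag\{\alpha_iI\}$ and $Q=\diag\{L_iI\}$.

Let $i_1,i_2,\dots$ be the activated agents, and let $\tau_i(k)$ count the
occurrences of $i$ among $i_1,\dots,i_k$. Agent $i=i_k$ draws fresh noise
\[
\eps^k\sim\mathcal N(0,\sigma^2_{\tau_i(k)}I),\qquad
\sigma_t^2=\sigma_1^2R^{1-t},\quad R>1 .
\]
Let $g_i=\deg(i)/\sum_j\deg(j)$ be the stationary law of the simple random walk
on the graph, and put $g_{\min}=\min_ig_i>0$. The first agent $i_1$ has law
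$g$, and the initial point $w^1$ is deterministic.

\subsection{Relay communication}
In \cite[Algorithm 1]{WGYS}, $(i_k)$ is the simple random walk and
$\lambda^1=0$. The baton holds $x^k$ and a noisy copy of
$u^k=\sum_j\lambda_j^k$. With $\eps^0=0$, agent $i=i_k$ computes
\begin{equation}\label{eq:relay}
\begin{aligned}
x^{k+1}&=\prox_{nr}\big(x^k-u^k-\beta(x^k-y_i^k)+\eps^{k-1}\big),\\
y_i^{k+1}&=y_i^k-\alpha_i\big(\nabla f_i(y_i^k)-\lambda_i^k
-\beta(x^k-y_i^k)\big),\\
\lambda_i^{k+1}&=\lambda_i^k+\beta(x^{k+1}-y_i^{k+1}),
\end{aligned}
\end{equation}
while the other agents keep their variables.

\subsection{Concise formulation}
The analysis in \cite[Section IV]{WGYS} is carried out for the following
recursion. Define $\TT^{[\eps]}w=(\hat\lambda,\hat x,\hat y)$ by
\begin{equation}\label{eq:T}
\begin{aligned}
\tilde\lambda&=\lambda+\beta(Ux-y),\\
\hat x&=\prox_{nr}(x-U\tr\tilde\lambda+\eps),\\
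\hat y&=y-\Gamma(\nabla f(y)-\tilde\lambda),\\
\hat\lambda&=\lambda+\beta(U\hat x-\hat y).
\end{aligned}
\end{equation}
Let $\TT_i^{[\eps]}w$ be $w$ with only $(\lambda_i,x,y_i)$ replaced by
$(\hat\lambda_i,\hat x,\hat y_i)$. The concise formulation of DP-RECAL is
\begin{equation}\label{eq:concise}
w^{k+1}=\TT^{[\eps^k]}_{i_{k+1}}w^k,\qquad
\mathbf P(i_{k+1}=i\mid\mathcal F_k)=g_i,
\end{equation}
where $\mathcal F_k$ is generated by $i_1,\eps^1,\dots,i_k,\eps^k$. The second
equation is the sampling property used in \cite[Lemma 2]{WGYS}. We write $\EE_k$
for $\EE[\,\cdot\mid\mathcal F_k]$.

By \eqref{eq:concise} the $i_k$ are independent. Given $i_k=i$, the count
$\tau_i(k)-1$ is therefore binomial with parameters $k-1$ and $g_i$, so that
\begin{equation}\label{eq:noise}
\EE\|\eps^k\|^2=q\sigma_1^2\sum_ig_i\Big(1-g_i+\frac{g_i}R\Big)^{k-1}
\le q\sigma_1^2\nu^{2(k-1)},
\end{equation}
where $\nu=\sqrt{1-g_{\min}(1-1/R)}<1$.

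\subsection{Discussion}
The processes \eqref{eq:relay} and \eqref{eq:concise} differ in two respects.
The $x$-update of \eqref{eq:relay} contains the term $\beta(x-y_i)$ for one
agent, whereas \eqref{eq:T} contains its sum over all agents. Moreover, the next
position of a random walk does not have conditional law $g$, an obstacle
familiar from Markov chain coordinate descent \cite{SSXY}. No other proof can
close this gap.

\begin{prop}\label{prop:div}
Let $q=1$, $r=0$ and $f_i=0$, with $L_i=\frac12$. There are a connected
nonbipartite graph with all degrees at least two, stepsizes
$\alpha_i\in(0,1]\subset(0,\frac2{L_i+1})$ and an initial point with
$\lambda^1=0$ for which the iterates of \eqref{eq:relay} are unbounded with
positive probability.
\end{prop}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

From now on, $\{w^k\}$ is generated by \eqref{eq:concise}.

\section{Convergence analysis}\label{sec:conv}
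In this section, we derive a one-step estimate and deduce both theorems from
it. We use the same two norms as \cite{WGYS}:
\begin{align*}
\|w\|_S^2&=\|x\|^2+\sum_i\Big(\frac{\|\lambda_i\|^2}\beta
+\frac{\|y_i\|^2}{\alpha_i}\Big),\\
\|w\|_{\Sb}^2&=\|x\|^2+\sum_i\frac1{g_i}\Big(\frac{\|\lambda_i\|^2}\beta
+\frac{\|y_i\|^2}{\alpha_i}\Big).
\end{align*}
Hats and tildes refer to \eqref{eq:T} with $\eps=0$. Define the residual
$\rho\ge0$ by
\[
\rho(w)^2=\beta\big(\|\hat x-x\|^2+\|\hat y-y\|^2+\|Ux-y\|^2\big).
\]
It is continuous. If $\rho(w)=0$, then $\tilde\lambda=\lambda$ and
\eqref{eq:T} reduces to \eqref{eq:kkt}, so $w\in\WW$.

\subsection{Global convergence}
\begin{lem}\label{lem:fejer}
Let Assumption \ref{ass:f} hold and $\alpha_i\in(0,\frac2{L_i+1})$. For all $w$
and all $w^*\in\WW$,
\[
\|\TT^{[0]}w-w^*\|_S^2-\|w-w^*\|_S^2\le-\rho(w)^2 .
\]
\end{lem}
\begin{IEEEproof}
Put $a=Ux-y$, $b=U\hat x-\hat y$, $\Delta x=\hat x-x$ and $\Delta y=\hat y-y$.
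Since $-\Delta x-U\tr\tilde\lambda\in n\partial r(\hat x)$, monotonicity of
$\partial r$ and \eqref{eq:kkt} give
\begin{equation}\label{eq:x}
\langle\Delta x,\hat x-x^*\rangle
\le-\langle\tilde\lambda-\lambda^*,U\hat x-y^*\rangle .
\end{equation}
For $v_i=\nabla f_i(y_i)-\nabla f_i(y_i^*)$, inequality \eqref{eq:coco} gives
\[
\langle v_i,\hat y_i-y_i^*\rangle
\ge\tfrac1{L_i}\|v_i\|^2+\langle v_i,\Delta y_i\rangle
\ge-\tfrac{L_i}4\|\Delta y_i\|^2 .
\]
As $\Gamma^{-1}\Delta y=\tilde\lambda-\lambda^*-v$, it follows that
\begin{equation}\label{eq:y}
\langle\Gamma^{-1}\Delta y,\hat y-y^*\rangle
\le\langle\tilde\lambda-\lambda^*,\hat y-y^*\rangle
+\tfrac14\|\Delta y\|_Q^2 .
\end{equation}
Expanding the squares, with $\hat\lambda=\lambda+\beta b$, the left side of the
lemma equals
\begin{align*}
&2\langle\Delta x,\hat x-x^*\rangle
+2\langle\Gamma^{-1}\Delta y,\hat y-y^*\rangle\\
&\quad-\|\Delta x\|^2-\|\Delta y\|^2_{\Gamma^{-1}}
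+2\langle\lambda-\lambda^*,b\rangle+\beta\|b\|^2 .
\end{align*}
By \eqref{eq:x} and \eqref{eq:y}, the first line is at most
$-2\langle\lambda-\lambda^*+\beta a,b\rangle+\frac12\|\Delta y\|_Q^2$. The
multipliers cancel, and the stepsize condition says
$\frac1{\alpha_i}-\frac{L_i}2>\frac12$. This leaves the bound
\[
-\|\Delta x\|^2-\tfrac12\|\Delta y\|^2+\beta\|b-a\|^2-\beta\|a\|^2 .
\]
Finally,
\[
\|b-a\|^2=\sum_i\|\Delta x-\Delta y_i\|^2
\le2n\|\Delta x\|^2+2\|\Delta y\|^2,
\]
and both $1-2n\beta=2\beta$ and $\frac12-2\beta=(n-1)\beta$ are at least
$\beta$.
\end{IEEEproof}

Next we include the sampling and the noise. Let $\rho_k=\rho(w^k)$ and
$\mu=\sqrt{1+\beta/g_{\min}}$.

\begin{lem}\label{lem:step}
Under the hypotheses of Lemma \ref{lem:fejer}, let $\mathcal C\subseteq\WW$ be
nonempty and $a_k=\dist_{\Sb}(w^k,\mathcal C)$. Then $\rho_k\le a_k$ and
\begin{equation}\label{eq:step}
\sqrt{\EE_k[a_{k+1}^2]}\le\sqrt{a_k^2-\rho_k^2}+\mu\|\eps^k\| .
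\end{equation}
\end{lem}
\begin{IEEEproof}
The block $(\lambda_i,y_i)$ is updated with probability $g_i$ and has weight
$1/g_i$, while $x$ is always updated. Hence, for $w^*\in\mathcal C$,
\begin{align*}
&\sum_ig_i\|\TT_i^{[0]}w-w^*\|_{\Sb}^2-\|w-w^*\|_{\Sb}^2\\
&\qquad=\|\TT^{[0]}w-w^*\|_S^2-\|w-w^*\|_S^2\le-\rho(w)^2 .
\end{align*}
Taking $w=w^k$ and the infimum over $w^*$ gives
$\sum_ig_i\dist^2_{\Sb}(\TT_i^{[0]}w^k,\mathcal C)\le a_k^2-\rho_k^2$.
A noise $\eps$ moves $\hat x$ by at most $\|\eps\|$, moves $\hat\lambda_i$ by at
most $\beta\|\eps\|$, and does not affect $\hat y_i$. Thus
$\|\TT_i^{[\eps]}w-\TT_i^{[0]}w\|_{\Sb}\le\mu\|\eps\|$, and Minkowski's
inequality gives \eqref{eq:step}.
\end{IEEEproof}

We can now prove \cite[Theorem 2]{WGYS} for the recursion \eqref{eq:concise}.

\begin{thm}\label{thm:main}
Let Assumption \ref{ass:f} hold and $\alpha_i\in(0,\frac2{L_i+1})$. Almost
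surely, $w^k$ converges to a point $w^\infty\in\WW$. In particular,
$y^\infty=Ux^\infty$ and $x^\infty$ solves \eqref{eq:prob}.
\end{thm}
\begin{IEEEproof}
Fix $p\in\WW$. Put $a_k=\|w^k-p\|_{\Sb}$ and
$\delta_k=a_k-\sqrt{a_k^2-\rho_k^2}\ge0$. By \eqref{eq:step} and Jensen's
inequality,
\[
X_k=a_k+\sum_{j<k}\delta_j-\mu\sum_{j<k}\|\eps^j\|
\]
is a supermartingale. It is bounded below by $-\mu\sum_j\|\eps^j\|$, which is
integrable by \eqref{eq:noise}. By Doob's theorem, $X_k$ has a finite limit
almost surely, and hence so does $a_k+\sum_{j<k}\delta_j$. Therefore, almost
surely, $\sum_j\delta_j<\infty$, the sequence $a_k$ converges, and
$\rho_k^2\le2a_k\delta_k\to0$.

Apply this to finitely many points $p_0,\dots,p_t\in\WW$ whose affine hull
contains $\WW$. Almost surely, $\{w^k\}$ is bounded, its cluster points are
zeros of $\rho$ and so lie in $\WW$, and any two cluster points $v,v'$ are
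equally far from each $p_j$. The function
\[
p\mapsto\|v-p\|_{\Sb}^2-\|v'-p\|_{\Sb}^2
\]
is affine and vanishes at every $p_j$, so it vanishes on $\WW$. Evaluating it at
$p=v$ gives $v=v'$.
\end{IEEEproof}

\begin{rmk}
The proof uses only $g_i>0$ and $\sum_k\EE\|\eps^k\|<\infty$. The noise need not
be Gaussian, centered or square integrable.
\end{rmk}

\subsection{Linear convergence rate}
\begin{defn}
$\partial\LL$ is metrically subregular at $(w^*,0)$, where $w^*\in\WW$, if there
is $\varsigma>0$ such that
$\dist(w,\WW)\le\varsigma\dist(0,\partial\LL(w))$ for all $w$ near $w^*$.
\end{defn}

Since $w^\infty$ is random, a constant derived from subregularity at
$(w^\infty,0)$ depends on the sample path. We make this dependence explicit. Put
$d_k=\dist_{\Sb}(w^k,\WW)$, and let $\phi$ be the least integer $s\ge2$ such that
$d_k^2\le s\rho_k^2$ for all $k$, with $\phi=\infty$ if there is none.

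\begin{thm}\label{thm:rate}
Assume the hypotheses of Theorem \ref{thm:main}. Almost surely on the event that
$\partial\LL$ is metrically subregular at $(w^\infty,0)$, we have $\phi<\infty$,
$d_k\to0$ R-linearly, and
\begin{equation}\label{eq:one}
\EE_k[d_{k+1}^2]\le\frac\phi{\phi+1}\big(d_k^2+V\|\eps^k\|^2\big)
\quad\text{for all }k,
\end{equation}
where $V=\phi(\phi+1)\mu^2$. Moreover, for every integer $s\ge2$, with
$\theta_s=\max\{\sqrt{1-1/s},\nu\}<1$,
\begin{equation}\label{eq:ms}
\EE\big[\mathbf 1_{\{\phi\le s\}}d_{k+1}^2\big]
\le\theta_s^{2k}\big(d_1+k\mu\sigma_1\sqrt q/\theta_s\big)^2 .
\end{equation}
\end{thm}
\begin{IEEEproof}
For $\tilde w=(\tilde\lambda,\hat x,\hat y)$, the updates \eqref{eq:T} show that
$\partial\LL(\tilde w)$ contains
\[
\big(\hat y-U\hat x,\ x-\hat x,\
\nabla f(\hat y)-\nabla f(y)+\Gamma^{-1}(y-\hat y)\big).
\]
This vector and $\tilde w-w$ both have norm at most a constant times $\rho(w)$.
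In particular $\tilde w^k\to w^\infty$, so subregularity, applied at
$\tilde w^k$, gives $d_k=O(\rho_k)$ for large $k$. The finitely many other
indices only enlarge the constant, because $\rho_k=0$ forces $d_k=0$. Thus
$\phi<\infty$.

By \eqref{eq:step} with $\mathcal C=\WW$,
\begin{equation}\label{eq:contr}
\sqrt{\EE_k[d_{k+1}^2]}\le\sqrt{1-1/s}\;d_k+\mu\|\eps^k\|
\end{equation}
whenever $d_k^2\le s\rho_k^2$. Take $s=\phi$ and use
$(A+B)^2\le A^2/(1-t)+B^2/t$ with $t=\phi^{-2}$. This gives \eqref{eq:one}.

Now fix $s$. Let $\chi_k$ be the indicator that $d_j^2\le s\rho_j^2$ for all
$j\le k$, and let $D_k=\sqrt{\EE[\chi_kd_k^2]}$. Since $\chi_k$ is
$\mathcal F_k$-measurable and $\chi_{k+1}\le\chi_k$, inequalities
\eqref{eq:contr} and \eqref{eq:noise} and Minkowski's inequality give
\[
D_{k+1}\le\theta_sD_k+\mu\sigma_1\sqrt q\,\theta_s^{k-1}.
\]
Iterating proves \eqref{eq:ms}. For $\theta\in(\theta_s,1)$, the series
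$\mathbf 1_{\{\phi\le s\}}\sum_k\theta^{-2k}d_k^2$ then has finite mean, so
$d_k=O(\theta^k)$ almost surely on $\{\phi\le s\}$. Taking the union over $s$
finishes the proof.
\end{IEEEproof}

Inequality \eqref{eq:one} is the one-step estimate of \cite[Theorem 3]{WGYS},
whose constants also depend on the path. The mean-square bound stated there
assumes, in addition, a finite bound $\ell$ on the gaps between activations of
an agent and $(\frac\phi{\phi+1})^\ell R>1$. Under \eqref{eq:concise} these gaps
are almost surely unbounded, so we have replaced that bound by \eqref{eq:ms},
which holds for every $R>1$. If the subregularity inequality holds globally, as
it does for least squares, the proof bounds $\phi$ by a deterministic $s$, and
the indicator in \eqref{eq:ms} can be dropped.

\section{Conclusion}\label{sec:end}
We have proved almost sure convergence of the concise formulation of DP-RECAL,
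over the whole stepsize range of \cite{WGYS}, from the single estimate
\eqref{eq:step}. The same estimate gives a linear rate under local metric
subregularity. The random-walk relay is a different process and can diverge with
the same stepsizes. It would be useful to find conditions on the graph under
which that process converges.

\appendix[Proof of Proposition \ref{prop:div}]
The idea is that \eqref{eq:relay} rotates its variables by order $\sqrt\beta$ per
step but damps them only by order $\beta$. On a suitable graph, the randomness of
the rotation outweighs the damping. We use four classical results.

\begin{itemize}
\item[(A)] \cite{FKe} For a stationary ergodic sequence of matrices $A_k$ with
$\EE\log^+\|A_1\|<\infty$, the quantity $\frac1k\log\|A_k\cdots A_1\|$ converges
almost surely to the limit of its expectations, called the exponent.
\item[(B)] \cite[Theorem 8.6]{Fur} Let the $A_k$ be i.i.d.\ in
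$\mathrm{SL}_d(\RR)$ with $\EE\log\|A_1\|<\infty$, and let $G$ be the closed
group generated by the support of their law. If $G$ is noncompact and every
subgroup of finite index acts irreducibly on $\RR^d$, the exponent is positive.
\item[(C)] \cite[Theorem B]{FKi} Suppose that laws on $\mathrm{GL}_d(\RR)$
converge weakly to a law whose support acts irreducibly, and that
$\log^+\|A\|$ and $\log^+\|A^{-1}\|$ are uniformly integrable under them. Then
the exponents of the i.i.d.\ products converge to that of the limit law.
\item[(D)] \cite[Theorem 3.8.3]{Ran} A segment is non-thin at its endpoints: if
$\gamma$ is subharmonic on $\mathbb C$, then
$\limsup_{\eta\downarrow0}\gamma(\eta)=\gamma(0)$ along real $\eta$.
\end{itemize}
The use of subharmonicity to study exponents goes back to Herman \cite{Her} and
to Craig and Simon \cite{CS}.

\emph{Step 1: the graph.} Take two hubs, agents $1$ and $2$. Attach $m^2$
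triangles to each hub, each with two new vertices, and join the hubs by $m$ paths
of length two. Then $n=4m^2+m+2$, and $h:=\sqrt\beta\sim1/(\sqrt8\,m)$ as
$m\to\infty$. Set $\alpha_1=1$ and $\alpha_j=\eta$ for $j\ne1$.

Without noise, a step of \eqref{eq:relay} at agent $i$ is a linear map
$M_i(\eta)$ of $w$, affine in $\eta$. Let
$\Phi_k(\eta)=M_{i_k}(\eta)\cdots M_{i_1}(\eta)$, and let $\gamma(\eta)$ be the
exponent given by (A).

\emph{Step 2: a limit in four dimensions.} First let $\eta=0$. The subspace
$\{y_j=0\text{ for }j\ne1\}$ is invariant. On it, the vector
$z=(x,u/h,y_1,\lambda_1/h)$ takes every value in $\RR^4$ and evolves on its own.
By \eqref{eq:relay}, a step at agent $i$ multiplies $z$ by
\begin{equation}\label{eq:euler}
I+h\big(J+\mathbf 1_{\{i=1\}}N\big)+O(h^2),
\end{equation}
where
\[
Jz=(-z_2,z_1,0,0),\qquad Nz=(0,-z_3,z_4,z_1-z_3).
\]

Start the walk at hub $1$. A \emph{sojourn} lasts from arrival at one hub until
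the first arrival at the other, and a \emph{cycle} is a sojourn at hub $1$
followed by one at hub $2$. Sojourns are independent by the strong Markov
property. Hence the products of \eqref{eq:euler} over successive cycles are
i.i.d.\ copies of a matrix $A^{(m)}$, which is invertible for large $m$.

Cut a sojourn into excursions at its visits to the hub. An excursion through a
triangle has length one plus a geometric variable of mean two. An excursion along
a connecting path has length two and occurs with probability $1/(2m+1)$; half of
these end at the other hub. The number $K$ of excursions is thus geometric with
mean $4m+2$. Given $K$, the first $K-1$ lengths are i.i.d., with mean
$3+O(1/m)$ and bounded variance. Consequently, $h$ times the length of a sojourn
is bounded in $L^2$ and converges in law to an exponential variable of mean
$3\sqrt2$.

For a sojourn at hub $1$, let $\Delta$ be the largest deviation, over $k$,
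between $k/3$ and the number of visits to agent $1$ in its first $k$ steps.
Kolmogorov's maximal inequality gives $h\Delta\to0$ in probability. While $kh$
stays bounded, the partial products $Z_k$ of \eqref{eq:euler} are bounded and
have increments $O(h)$. Summation by parts then gives
\[
Z_k=I+h\sum_{j=0}^{k-1}(J+N/3)Z_j+O(h+h\Delta),
\]
so $Z_k=e^{kh(J+N/3)}+O(h+h\Delta)$ by Gronwall's inequality. A sojourn at hub
$2$ never visits agent $1$, and there $Z_k=e^{khJ}+O(h)$. Therefore $A^{(m)}$
converges in law to
\[
A=e^{tJ}e^{s(J+N/3)},
\]
with $s,t$ independent exponential variables. Also,
$\log^+\|(A^{(m)})^{\pm1}\|$ is at most a constant times $h$ times the cycle
length, so it is uniformly integrable.

\emph{Step 3: the limit has positive exponent.} Since $J$ and $N$ have trace
zero, $A\in\mathrm{SL}_4(\RR)$. The closed group $G$ generated by its support is
generated by two one-parameter groups. It is thus connected, and its Lie algebra
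contains $J$ and $N$. From $N(e_1+e_3)=-e_2$ and $Ne_2=0$ we see that $e^{tN}$ is
unbounded, so $G$ is noncompact.

Let $E_1=\mathrm{span}\{e_1,e_2\}$ and $E_2=\mathrm{span}\{e_3,e_4\}$. The
projections onto these planes are $-J^2$ and $I+J^2$, so a $G$-invariant subspace
is the sum of its intersections with them. Now $J$ rotates $E_1$ by a right
angle, and $(I+J^2)N$ rotates $E_2$ by a right angle. The only candidates for a
nontrivial invariant subspace are therefore $E_1$ and $E_2$. Both are excluded by
$Ne_1=e_4$ and $Ne_3=-e_2-e_4$.

A subspace preserved by a subgroup of finite index has a finite $G$-orbit, and
so is $G$-invariant by connectedness. Hence (B) applies. By (C), we can fix a
large $m$ for which the products of copies of $A^{(m)}$ have positive exponent.
These products are induced by $\Phi_k(0)$ on a quotient of an invariant subspace,
and cycles have finite mean length. Thus $\gamma(0)>0$.

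\emph{Step 4: positive stepsizes.} For $\eta\in\mathbb C$, put
$\gamma_k(\eta)=\frac1k\EE\log\|\Phi_k(\eta)\|$. This is a finite positive
combination of logarithms of norms of matrix polynomials, so it is subharmonic.
It is nonnegative, because every $M_i$ fixes the point with $\lambda=0$ and
$x=y_1=\dots=y_n=1$. By stationarity $\gamma_{2k}\le\gamma_k$. Hence $\gamma$ is
a decreasing limit of subharmonic functions and is itself subharmonic. By (D), we
can fix $\eta\in(0,1)$ with $\gamma(\eta)>0$. Then $\|\Phi_k\|\to\infty$ almost
surely.

\emph{Step 5: noise and initialization.} Suppose that \eqref{eq:relay} were almost
surely bounded from every initial point with $\lambda^1=0$. For a set $\mathcal I$
of agents, let $W_{\mathcal I}=\{w:\lambda_j=0\text{ for }j\notin\mathcal I\}$.
Let $B_i$ be the subspace of those $w$ for which $\Phi_kw$ is almost surely
bounded given $i_1=i$. The noise is additive and does not depend on the initial
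point. Subtracting the run started at $0$ therefore shows that
$W_\emptyset\subseteq B_i$ for every $i$. By the Markov property,
$M_iB_i\subseteq B_j$ for each neighbor $j$ of $i$.

The map $M_i$ changes no multiplier except $\lambda_i$, and it sends the point
$(\lambda,x,y)=(0,1,0)$ to one with
$\lambda_i=\beta(1-\beta-\alpha_i\beta)\ne0$. Hence
$M_iW_{\mathcal I}+W_\emptyset=W_{\mathcal I\cup\{i\}}$. So
$W_{\mathcal I}\subseteq B_i$ implies $W_{\mathcal I\cup\{i\}}\subseteq B_j$ for
each neighbor $j$. Following a walk through all the agents, we find that some
$B_j$ is the whole space. Then $\|\Phi_k\|$ is almost surely bounded on
$\{i_1=j\}$, an event of probability $g_j>0$. This contradicts Step 4.
\hfill$\blacksquare$

\end{document}
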